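\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tobs}{t_{\mathrm{obs}}}
\newcommand{\tapr}{t_{\mathrm{apr}}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Surveillance of a Faster Fixed-Course Target:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer in the plane, initially out of range of a faster constant-velocity target, seeks to keep that target within a fixed range for as long as possible. The closed-form solution of Weintraub, Von Moll, Garcia, Casbeer, and Pachter is given a short proof that uses neither Pontryagin's Minimum Principle nor Apollonius circles. The triangle inequality settles the observation phase, and the approach phase reduces to finding the lowest point of a disk inside a cone. Optimality is proved among all measurable controls. Two corrections to the original statement are made: one denominator is misprinted, and some of the non-unique approach headings require a single turn.
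\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{urveillance} of a faster target can last only a limited time, and that time depends on how the target is approached. The kinematics of such encounters are classical. Simpson asked how near a boat can come to a faster ship that holds its course (see \cite{helfgott}), and Koopman based his theory of search on relative motion \cite{koopman}.

Weintraub et al.\ maximized the observation time from the instant of contact, first in the plane \cite{acc} and then in three dimensions \cite{jgcd}. Weintraub, Von Moll, Garcia, Casbeer, and Pachter added the approach phase in \cite{source}. Their Theorems 1 and 2 give the optimal heading and the duration of each phase in three regions of the state space. The derivation applies Pontryagin's Minimum Principle to obtain straight paths, and continues through fourteen lemmas based on triangle geometry and Apollonius circles.

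This paper proves those two theorems by a shorter route. In a frame carried by the observer, the observation disk is at rest and the target rises steadily inside a cone. One factored quadratic shows that the available observation time decreases with the height of the contact point. The best contact point is therefore the lowest point common to the disk and the cone. Since the target is always rising, it cannot touch the disk before it reaches that point. This argument covers all three regions. It also compares the proposed strategy directly with every other control, so no necessary conditions or existence theorem are needed.

The solution formulas, the Decision Line, the points $I$ and $W$, and the insight that contact should occur low on the disk all belong to \cite{acc,source}. The quadratic appears in \cite{source} as a law of cosines along an extremal; here it is used as an inequality along every path. The two other ingredients are standard. The cone of relative motion is familiar from search theory \cite{koopman}, and is used by Maity et al.\ \cite{maity} for evasion from a faster fixed-course pursuer. Enlarging a sensing disk by the distance its carrier can travel is also the starting point of Rubio and Ruiz \cite{rubio} in a two-pursuer detection game.

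Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:two} and~\ref{sec:one} treat observation and approach, respectively. Section~\ref{sec:complete} states the two theorems and explains the corrections to \cite{source}. Section~\ref{sec:scenarios} gives examples, and Section~\ref{sec:conclusion} concludes. No cited result is used in the proofs.

\section{Problem Formulation}\label{sec:problem}
The target starts at the origin and moves with velocity $e=(0,1)$. The observer starts at $O=(x_O,y_O)$ and moves with velocity $\alpha u(t)$, where $0<\alpha<1$ and $u=(\cos\psi,\sin\psi)$. The heading $\psi$ is any measurable function of time, and controls that agree almost everywhere are identified. The observation range is $R>0$. Throughout, $\beta=\sqrt{1-\alpha^2}$.

The engagement opens with an approach, so $|O|>R$. By reflection, $x_O\ge0$. Both conventions are implicit in \cite{source}.

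Subtracting the observer's displacement from the target's position gives
\begin{equation}\label{eq:z}
z(t)=te-\alpha\int_0^t u,\qquad \dot z=e-\alpha u .
\end{equation}
The target is in range exactly when $z(t)$ lies in the \emph{fixed} disk
\[
D=\{P:\ |P-O|\le R\}.
\]
Phase-I (approach) ends at the first time $t_2$ with $z(t_2)\in D$. Phase-II (observation) ends at $t_f=\inf\{t>t_2: z(t)\notin D\}$. The durations are $\tapr=t_2$ and $\tobs=t_f-t_2$. If there is no contact, then $\tapr=\infty$ and $\tobs=0$. The observer maximizes $\tobs$.

\section{Phase-II: Observation Phase}\label{sec:two}
For $P\in\partial D$, define the bearing $\lambda$ by $O-P=R(\sin\lambda,\cos\lambda)$, and put
\begin{equation}\label{eq:tau}
\tau(P)=\frac{2R(\alpha+\cos\lambda)}{\beta^2}
=\frac{2(\alpha R+y_O-y_P)}{\beta^2}.
\end{equation}

\begin{lemma}\label{lem:obs}
Let $z(t_2)=P$ and $\tau=\tau(P)$. Under every control, the target is out of range at all times after $t_2+\max\{\tau,0\}$. If $\tau>0$, exactly one Phase-II control gives $\tobs=\tau$, namely the constant heading
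\begin{equation}\label{eq:Psi}
\Psi(\lambda)=\cos^{-1}\!\left(\frac{(\alpha^2-1)\sin\lambda}{\alpha^2+2\alpha\cos\lambda+1}\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $p=O-P$. For $s>0$,
\begin{equation}\label{eq:rel}
z(t_2+s)-O=(se-p)-\alpha\int_{t_2}^{t_2+s}u .
\end{equation}
If the target is in range at time $t_2+s$, the triangle inequality gives $|se-p|\le R+\alpha s$. Since $|p|=R$,
\begin{equation}\label{eq:key}
|se-p|^2-(R+\alpha s)^2=\beta^2 s\,(s-\tau),
\end{equation}
and hence $s\le\tau$.

Now let $\tau>0$. By \eqref{eq:key}, $\tau e-p=(R+\alpha\tau)u^*$ for a unit vector $u^*$. Then \eqref{eq:rel} gives
\[
u^*\cdot\big(z(t_2+\tau)-O\big)=R+\alpha\int_{t_2}^{t_2+\tau}(1-u^*\cdot u),
\]
so the target is out of range at time $t_2+\tau$ unless $u\equiv u^*$. If $u\equiv u^*$, then $z$ runs along the chord of $D$ from $P$ to $O+Ru^*$, and $\tobs=\tau$. Finally, substituting \eqref{eq:tau},
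\[
u^*=\frac{\big((\alpha^2-1)\sin\lambda,\ 2\alpha+(1+\alpha^2)\cos\lambda\big)}{\alpha^2+2\alpha\cos\lambda+1}.
\]
The second component is positive because $\cos\lambda>-\alpha$, so the heading is \eqref{eq:Psi}.
\end{proof}

\section{Phase-I: Approach Phase}\label{sec:one}
By \eqref{eq:tau}, the lower the contact point, the larger $\tau$. It remains to find the lowest possible contact point and to steer $z$ to it.

\subsection{Decision Line}
Introduce the orthonormal vectors $d=(\alpha,\beta)$ and $n=(-\beta,\alpha)$. By \eqref{eq:z},
\begin{equation}\label{eq:mono}
e\cdot\dot z\ge1-\alpha>0,\qquad n\cdot\dot z=\alpha(1-n\cdot u)\ge0 .
\end{equation}
The second relation also holds with $(\beta,\alpha)$ in place of $n$. Thus \emph{$z$ rises strictly and stays in the cone}
\[
K=\{(x,y):\ \beta|x|\le\alpha y\}.
\]

\begin{definition}
The Decision Line (DL) is the right edge $\{\ell d:\ell\ge0\}$ of $K$. If the DL meets $D$, its first point in $D$ is called $I$. The bottom of $D$ is $W=(x_O,y_O-R)$. See Fig.~\ref{fig:cone}.
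\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.8,>=latex]
\fill[black!7] (0,0)--(6.2,4.65)--(-2.4,4.65)--(-2.4,1.8)--cycle;
\begin{scope}
\clip (0,0)--(6.2,4.65)--(0,4.65)--cycle;
\fill[black!22] (5,2) circle (2);
\end{scope}
\draw (-2.4,1.8)--(0,0)--(6.2,4.65) node[right]{DL};
\draw (5,2) circle (2);
\draw[->,very thick] (0,0)--(3.017,2.263);
\draw[->,very thick] (3.017,2.263)--(4.501,3.937);
\fill (0,0) circle (2pt) node[below]{$z(0)$};
\fill (5,2) circle (2pt) node[right]{$O$};
\fill (5,0) circle (2pt) node[below]{$W$};
\fill (3.017,2.263) circle (2pt) node[above left]{$I$};
\node at (0,3) {$K$};
\node at (6,1.1) {$D$};
\end{tikzpicture}
\caption{The optimal path of $z$ when $W\notin K$. It reaches the lowest point of $D\cap K$ (dark) and then follows a chord of $D$.}
\label{fig:cone}
\end{figure}

\begin{lemma}\label{lem:low}
If $D\cap K$ is nonempty, it has a unique lowest point $P^*$. If $W\in K$, then $P^*=W$; otherwise the DL meets $D$ and $P^*=I$. Every control gives $\tobs\le\max\{\tau(P^*),0\}$. If $\tau(P^*)>0$, equality holds exactly when $z$ is steered to $P^*$ and the heading \eqref{eq:Psi} is then held.
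\end{lemma}

\begin{proof}
Let $P$ be a lowest point of the compact set $D\cap K$. If $W\in K$, then $P=W$. Otherwise $P$ is not interior to $K$, since a short step toward $W$ would lower it. Nor is $x_P<0$, since $(0,y_P)$, being closer to $O$, would then be a lowest point interior to $K$. So $P$ lies on the DL, and $P=I$.

Every contact point lies in $D\cap K$, and $\tau$ decreases strictly with height. Because $z$ rises strictly within $K$, a path through $P^*$ makes no earlier contact. The remaining claims now follow from Lemma~\ref{lem:obs}.
\end{proof}

To make the alternatives explicit, write $O=ad-bn$, that is,
\[
a=\alpha x_O+\beta y_O,\qquad b=\beta x_O-\alpha y_O .
\]
Since $x_O\ge0$, $W\in K$ exactly when $b\le-\alpha R$. The point $\ell d$ is on $\partial D$ when $(\ell-a)^2+b^2=R^2$. The roots of this equation have sum $2a$ and product $|O|^2-R^2>0$. Hence the DL meets $D$ exactly when $a>0$ and $|b|\le R$, and then
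\begin{align}
I&=(x_I,y_I)=\big(a-\sqrt{R^2-b^2}\big)\,(\alpha,\beta),\label{eq:I}\\
\tau(I)&=\frac{2}{\beta^2}\Big(\alpha(R-b)+\beta\sqrt{R^2-b^2}\Big).\label{eq:tauI}
\end{align}

\begin{definition}
The initial states are divided into three regions:
\begin{itemize}
\item $\B_3$: $b\le-\alpha R$, that is, $W$ is on or above the DL;
\item $\B_2$: $a>0$ and $-\alpha R<b<R$, that is, $W$ is below the DL and the DL meets $\partial D$ twice;
\item $\B_1$: all other states.
\end{itemize}
\end{definition}

\subsection{Optimal Observer Strategy}
\subsubsection{Case 1}
In $\B_1$, $W\notin K$. If $D\cap K$ is empty, there is no contact. If it is not, the DL meets $D$ by Lemma~\ref{lem:low}. As the state is not in $\B_2$, this forces $a>0$ and $b=R$, so $\tau(I)=0$. In either event, $\tobs=0$ for every control.

\subsubsection{Case 2}
In $\B_2$, $P^*=I$, and $\tau(I)>0$ by \eqref{eq:tauI}.

\begin{lemma}\label{lem:I}
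In $\B_2$, exactly one control steers $z$ to $I$. It is the constant heading $\cos^{-1}\alpha+\pi/2$, and it takes time $|I|/\beta$.
\end{lemma}

\begin{proof}
Since $n\cdot I=0$, \eqref{eq:mono} forces $u\equiv n$, which is the stated heading. With this control, $\dot z=e-\alpha n=\beta d$.
\end{proof}

\subsubsection{Case 3}
In $\B_3$, $P^*=W$ and $\tau(W)=2R/(1-\alpha)$. As $W$ is a nonzero point of $K$, it can be written $W=|W|(\sin\xi,\cos\xi)$ with $0\le\xi\le\sin^{-1}\alpha$. Put $\gamma=\sin^{-1}(\alpha^{-1}\sin\xi)\in[\xi,\pi/2]$ and
\begin{equation}\label{eq:interval}
\psi_-=\tfrac{\pi}{2}-\xi+\gamma,\qquad \psi_+=\tfrac{3\pi}{2}-\xi-\gamma ,
\end{equation}
so that $\pi/2\le\psi_-\le\psi_+\le3\pi/2$.

\begin{lemma}\label{lem:W}
In $\B_3$, each initial heading $\psi\in[\psi_-,\psi_+]$ brings $z$ to $W$ at time
\begin{equation}\label{eq:tpsi}
t_\psi=\frac{y_O-R}{1-\alpha\sin\psi}
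\end{equation}
when it is used as follows. If $\psi=\psi_\pm$, it is held constant. Otherwise it is switched to its mirror image $\pi-\psi$ at time $\frac12(t_\psi+x_O/c)$, where $c=-\alpha\cos\psi$; without a switch, $z$ misses $W$.
\end{lemma}

\begin{proof}
The headings $\psi$ and $\pi-\psi$ give $\dot z=(\pm c,\,1-\alpha\sin\psi)$. With a switch at time $s\in[0,t_\psi]$, the point $z$ therefore reaches the height of $W$ at time $t_\psi$, with abscissa $c(2s-t_\psi)$. Substituting $x_O=|W|\sin\xi$ and $y_O-R=|W|\cos\xi$ gives
\[
ct_\psi-x_O=\frac{\alpha|W|\big(\sin(\psi+\xi-\frac{\pi}{2})-\sin\gamma\big)}{1-\alpha\sin\psi}.
\]
The angle $\psi+\xi-\pi/2$ ranges over $[\gamma,\pi-\gamma]$. So $ct_\psi=x_O$ at the endpoints, and no switch is needed. In between, $ct_\psi>x_O\ge0$. The constant heading then overshoots $W$, while the stated switching time lies in $(0,t_\psi)$ and gives abscissa $x_O$.
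\end{proof}

\section{Complete Solution}\label{sec:complete}

\begin{theorem}\label{thm:one}
Let $0<\alpha<1$, $|O|>R>0$, and $x_O\ge0$. The maximum observation time over all measurable headings is
\[
\tobs^*=\begin{cases}
0 & \text{in }\B_1,\\[2pt]
\dfrac{2R}{1-\alpha^2}\Big(\alpha+\dfrac{y_O-y_I}{R}\Big) & \text{in }\B_2,\\[8pt]
\dfrac{2R}{1-\alpha} & \text{in }\B_3,
\end{cases}
\]
with $I$ given by \eqref{eq:I}. In $\B_1$, the heading is immaterial. In $\B_2$, $0<\tobs^*<2R/(1-\alpha)$, and the unique optimal Phase-I control is the constant heading
\[
\psi_1^*=\cos^{-1}\alpha+\pi/2 .
\]
In $\B_3$, every $\psi_1^*\in[\psi_-,\psi_+]$ is optimal when used as in Lemma~\ref{lem:W}: held constant at the endpoints, and mirrored once otherwise.
\end{theorem}

\begin{proof}
Case 1 settles $\B_1$. In $\B_2$ and $\B_3$, $\tau(P^*)>0$, and Lemmas~\ref{lem:I} and~\ref{lem:W} steer $z$ to $P^*$, uniquely so in $\B_2$. Lemma~\ref{lem:low} then gives $\tobs^*=\tau(P^*)$ and the claims about the headings. In $\B_2$, $I$ is higher than $W$, so $\tau(I)<\tau(W)$.
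\end{proof}

In particular, $\B_1$, $\B_2$, and $\B_3$ are the sets where $\tobs^*$ is zero, intermediate, and largest possible, which is how \cite{source} defines them.

\begin{theorem}\label{thm:two}
Under the same assumptions, the optimal Phase-II heading and the duration of the approach in Theorem~\ref{thm:one} are
\[
(\psi_2^*,\tapr)=\begin{cases}
(\text{undefined},\ \infty) & \text{in }\B_1,\\[3pt]
\Big(\Psi(\lambda_I),\ \dfrac{\sqrt{x_I^2+y_I^2}}{\sqrt{1-\alpha^2}}\Big) & \text{in }\B_2,\\[9pt]
\Big(\dfrac{\pi}{2},\ \dfrac{y_O-R}{1-\alpha\sin\psi_1^*}\Big) & \text{in }\B_3,
\end{cases}
\]
where $O-I=R(\sin\lambda_I,\cos\lambda_I)$. The Phase-II control is unique in $\B_2$ and $\B_3$. The first line disregards the instantaneous contact that can occur when $a>0$ and $b=R$.
\end{theorem}

\begin{proof}
The first line is Case 1. The headings come from Lemma~\ref{lem:obs} at $P=I$ and at $P=W$, where $\lambda=0$. The times come from Lemmas~\ref{lem:I} and~\ref{lem:W}.
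\end{proof}

\begin{remark}
These are Theorems 1 and 2 of \cite{source}, with two corrections to the arXiv text.

First, Theorem 1 there has the denominator $1-\alpha$ in $\B_2$. This is a misprint, and Lemma 11 there has the correct $1-\alpha^2$.

Second, Lemma 13 there asserts that every \emph{constant} heading in $[\psi_-,\psi_+]$ is optimal. By Lemmas~\ref{lem:low} and~\ref{lem:W}, this holds only at the endpoints. For example, take $\alpha=3/4$, $R=2$, and $O=(0,10)$, so that the interval is $[\pi/2,3\pi/2]$. The constant heading $\pi$ gives $z(t)=t(3/4,1)$, whose distance from $O$ is at least $6$, and the target is never observed. The single turn in Lemma~\ref{lem:W} restores the whole interval, with the same approach time as in \cite{source}.
\end{remark}

\begin{remark}
The upper bounds use only $|u|\le1$, and Lemma~\ref{lem:obs} bounds the last instant at which the target can be in range. The observer therefore gains nothing by slowing down, or by losing and reacquiring the target.
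\end{remark}

\section{Scenarios}\label{sec:scenarios}
The three scenarios of \cite{source}, all with $R=2$, illustrate the formulas.

\subsection{Scenario A: No Observation}
For $\alpha=0.6$ and $O=(8,4)$, $b=4>R$. The state is in $\B_1$.

\subsection{Scenario B: Limited Observation}
For $\alpha=0.8$ and $O=(5,2)$, $(a,b)=(5.2,1.4)$. The state is in $\B_2$ and is the one drawn in Fig.~\ref{fig:cone}. Here $I\approx(3.017,2.263)$. The observer holds $126.87^\circ$ for $\tapr\approx6.286$, and then $104.46^\circ$ for $\tobs\approx7.428$. These values agree with the positions tabulated in \cite{source}, although the first heading is printed there as $131.4096^\circ$.

\subsection{Scenario C: Maximum Observation}
For $\alpha=0.7$ and $O=(3,6)$, $b\approx-2.058<-\alpha R$. The state is in $\B_3$, and $\tobs=40/3$. The constant headings $\psi_-\approx112.13^\circ$ and $\psi_+\approx174.13^\circ$ give $\tapr\approx11.378$ and $4.308$, respectively. The intermediate heading $150^\circ$, switched to $30^\circ$ at $t\approx5.551$, gives $\tapr\approx6.154$.

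\section{Conclusion}\label{sec:conclusion}
The planar two-phase surveillance problem has been solved from the identity \eqref{eq:key} and the inequalities \eqref{eq:mono}. The identity ranks the contact points by height, and the inequalities confine them to a cone. The three regions, the optimal headings, and the durations of both phases then follow from the position of the lowest point of the observation disk in that cone.

\end{document}
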